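# Misplaced Blame: A Lower Bound for Ridge Reward Recovery with Count-Based Optimism

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are revealed only as sums over blocks of steps, a natural learner recovers them by ridge regression and adds a bonus $\beta/\sqrt{1+\text{visits}}$. Gao, Meng and Blanchet (2026) state a regret bound of order $\sqrt{SAN}$ for this approach when the Gram matrix is diagonally dominant. We show that no fixed coefficient $\beta$ attains that rate. Our example is a five-state MDP with $d+7$ state-action pairs and blocks of length two, in which their assumptions hold with absolute constants, with high probability.

We take unit regularization and known transitions, and let $d$ and the horizon $N$ be large. With doubling epochs and unit Gaussian noise, every $\beta$ between $\log d$ and $c\sqrt d$ has linear regret on some reward table. Over all noise levels up to one, the best $\beta$ has worst-case regret $\tilde\Theta(d\sqrt N)$, although another learner achieves $\tilde O(\sqrt{dN})$. For $\beta\ge1$, the lower bound extends to optimistic estimation of the transitions. Refitting after every block, with known transitions, still costs $\tilde\Omega(d^{2/3}\sqrt N)$.

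## 1 Introduction

A learner that receives one score for several decisions must divide the score among them. Ridge regression on visit counts does this and returns a reward table. Adding a count-based bonus then gives an ordinary optimistic planning problem. Gao, Meng and Blanchet (2026), henceforth GMB, analyze this approach in communicating MDPs. Their Theorem 1 states that suitable radii give

$$\mathrm{Reg}(N)\le\tilde O\Big(\big(D+\sigma\sqrt{\kappa T/\eta}+\Delta_{\max}\big)\sqrt{SAN}\Big).\tag{1}$$

Here $D$ is the diameter, $T$ the block length and $\sigma$ the noise level. The constants $\kappa,\Delta_{\max},\eta$ come from three assumptions recalled in Section 3.

The bound needs a confidence radius for each reward entry that does not grow with $SA$. The radius derived in their display (39) does grow like $\sqrt{SA}$, and this factor is dropped in their display (40). One might expect the gap to be repairable. The factor is unnecessary for $T=1$, and for $T=2$ each observation still involves at most two entries of a well-conditioned regression.

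We show that the factor is needed. An optimistic learner revisits the actions whose early labels were lucky. Their later labels look disappointing, and least squares charges part of the disappointment to whichever pair shared the block. A pair that accompanies many lucky actions gains a large count, and hence a small bonus, while its bias does not average out. If the optimal policy needs that pair, the learner can abandon the optimal policy permanently.

We make three contributions, all for unit regularization and a bonus coefficient that is fixed during a run. First, we construct an MDP in which the learner's own decisions cause this failure. Second, for doubling epochs and known transitions, we determine the regret of the best coefficient on this MDP up to logarithms. It exceeds (1) by a factor of order $\sqrt{SA}$. Third, we show that a polynomial loss remains if the learner refits after every block, or if it keeps doubling epochs and is optimistic about transitions.

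## 2 Related Work

**Aggregated feedback.** Efroni et al. (2021) introduced least-squares algorithms for trajectory feedback, and Du et al. (2025) study sums over segments. Lancewicki and Mansour (2025) obtain $\sqrt{SA}$ dependence by policy optimization in episodic MDPs with known dynamics. The lower bounds in this literature apply to all learners. Ours separates one standard learner from others on the same MDP.

**Least squares on adaptive data.** Self-normalized confidence sets carry a factor $\sqrt d$ in dimension $d$ (Abbasi-Yadkori et al., 2011). This factor is unavoidable for general adaptive covariates, even when a single coordinate is estimated (Khamaru et al., 2021; Lattimore, 2023; see also Lin et al., 2023). Those constructions choose the sampling rule in order to defeat estimation. Here the sampling rule is the optimistic learner itself, and each covariate has at most two nonzero entries.

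**Failures of exploration rules.** Nie et al. (2018) showed that adaptive sampling biases sample means downward. The closest idea to ours is due to Hamidi and Bayati (2020). They add up many small selection biases to defeat linear Thompson sampling without variance inflation, using a prescribed sequence of action sets followed by a dense action. We borrow the idea of adding up such biases, but a time-homogeneous MDP must make the learner collect them in a single coordinate.

Ben Yahmed et al. (2026) prove that LinUCB has sublinear regret for every fixed positive width on curved action sets. They also show that sufficiently small widths fail on a planar polygon. Our failure persists up to widths of order $\sqrt d$ times the noise level. Lattimore and Szepesvári (2017) identify a different, instance-dependent limitation of optimism.

## 3 Problem Formulation

### 3.1 Block-aggregated feedback

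Consider a finite communicating MDP with kernel $P$ and state-dependent action sets. We write $p=(s,a)$ for a pair and $\theta_p\in[0,1]$ for its reward. The learner sees every transition. After the $i$-th block of $T$ steps it also sees

$$y_i=x_i^\top\theta+\epsilon_i,$$

where $x_i$ counts the visits to each pair in the block. In the lower bounds, the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. With optimal gain $g^*$, the regret is $\mathrm{Reg}(N)=\sum_{j\le N}(g^*-\theta_{p_j})$, where $p_j$ is the pair played at step $j$.

### 3.2 Ridge-UCB

The learner Ridge-UCB$(\beta)$ works in epochs made of whole blocks. At the start of an epoch, with visit counts $N_p$, it computes

$$V=I+\sum_i x_ix_i^\top,\qquad \hat\theta=V^{-1}\sum_i x_iy_i,\qquad U_p=\hat\theta_p+b(N_p),\qquad b(m)=\frac{\beta}{\sqrt{1+m}}.$$

We call $U_p$ the *index* of $p$. The learner solves the average-reward optimality equations for $(P,U)$ and follows a greedy deterministic stationary policy. Ties may be broken by any rule based on past observations. The coefficient $\beta\ge0$ may depend on $P$, the horizon and the confidence level.

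We consider both update schedules that appear in GMB.

- **Doubling**, as in their regret analysis. An epoch ends with the first block after which some pair $p$ has at least $\max\{1,N_p\}$ visits within the epoch (Jaksch et al., 2010).
- **Per-block**, as in their Algorithm 1. Every block is an epoch.

### 3.3 Regularity conditions

GMB assume $\|x_i\|_2^2\le\kappa T$, a bound $\Delta_{\max}$ on the disagreement between the ridge estimate and a surrogate model, and

$$V\succeq\eta\,\mathrm{diag}(V)\quad\text{at every epoch.}\tag{2}$$

For $T=2$, the first condition always holds with $\kappa=2$. Taking the surrogate to be the ridge estimate gives $\Delta_{\max}=0$. Only (2) remains to be checked.

## 4 Method: An MDP That Misassigns Credit

The MDP $\mathcal M_d$ has $T=2$ and five states: a fork $F$, a hub $H$, and three *sticky* states $Z_0,Z_1,Z_2$. It starts at $F$. Set

$$\ell_0=\ell_1=\ell=10^6,\qquad \ell_2=3\ell+2,\qquad \Lambda=2\ell+2.$$

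| State | Actions | Transition |
|---|---|---|
| $F$ | $o$ | stay at $F$ |
| $F$ | $f_1,f_2$ | $f_i$ moves to $Z_i$ |
| $Z_i$, $i=1,2$ | $z_i$ | move to $H$ with probability $1/\ell_i$, otherwise stay |
| $H$ | candidates $1,\dots,d$, and $\star$ | move to $Z_0$ |
| $Z_0$ | $z_0$ | move to $F$ with probability $1/\ell_0$, otherwise stay |

We identify each pair with its action. A *lap* is a trip $F\to Z_i\to H\to Z_0\to F$, and its mean length is $i\Lambda$. The diameter is at most $2\Lambda$, an absolute constant.

The rewards, specified in Appendix A.1, make the laps through $f_2$ and $\star$ slightly better than staying at $F$. They produce three phases.

1. While the candidates have large bonuses, short laps are more attractive. Nearly all candidates are sampled equally often, through $Z_1$.
2. Once the bonuses fall to a chosen level, the learner switches to $Z_2$. The candidates now have equal counts, so it revisits them in order of luck. Their regression to the mean is charged to $z_2$.
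3. The estimate of $z_2$ falls so far that no lap looks worthwhile, and the learner stays at $F$ forever.

## 5 Theory: Regret of Count-Based Optimism

Throughout, $c,c_0,C$ are positive absolute constants, and $d$ exceeds an absolute constant. Logarithms of the problem parameters and of $1/\delta$ are hidden by $\tilde O$.

**Theorem 1 (Linear regret).** *Let $n$ be a power of two. Put $\varphi=1$ for the doubling schedule and $\varphi=1/n$ for the per-block schedule. Suppose that*

$$\max\{4\beta^2,\log d\}\le n\le d^7,\qquad \frac{\log d}{\varphi}\le\frac\beta\sigma\le c_0\sqrt{\varphi d}.\tag{3}$$

*Then $\mathcal M_d$ has a reward table for which, with probability at least $0.99$, condition (2) holds with $\eta=1/4$ and Ridge-UCB$(\beta)$ satisfies*

$$\mathrm{Reg}(N)\ge\frac{c\,\sigma N}{\sqrt n}\qquad\text{for all }N\ge Cdn\beta/\sigma.$$

For example, take doubling epochs, $\sigma=1$ and $\log d\le\beta\le c_0\sqrt d$. Then $\mathrm{Reg}(N)\ge cN/\beta$ for all $N\ge d^3$.

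**Theorem 2 (Lower bound for every coefficient).** *Fix a schedule, $\beta\ge0$ and $N\ge d^4$. There are a reward table on $\mathcal M_d$ and a noise level $\sigma\in[0,1]$ for which, with probability at least $0.99$, condition (2) holds with $\eta=1/4$ and*

- *(a) $\mathrm{Reg}(N)\ge c\,d\sqrt N$ under the doubling schedule;*
- *(b) $\mathrm{Reg}(N)\ge c\,d^{2/3}(\log d)^{-1/3}\sqrt N$ under the per-block schedule.*

On these instances, (1) would give $\tilde O(\sqrt{dN})$. The next theorem uses standard arguments to show that (a) is tight and that another learner avoids the loss.

**Theorem 3 (Upper bounds).** *Assume known transitions and noise that is $\sigma$-subGaussian given the past and the current block's trajectory.*

*(a) In a communicating MDP with $\bar d$ pairs and diameter $D$, run Ridge-UCB with doubling epochs and*

$$\beta=\eta^{-1/2}\Big(\sigma\sqrt{\bar d\log(1+NT)+2\log(2/\delta)}+\sqrt{\bar d}\Big).$$

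*With probability at least $1-\delta$, either (2) fails or*

$$\mathrm{Reg}(N)=\tilde O\Big(\beta\big(\sqrt{\bar dN}+D\sqrt N+(D+T)\bar d\big)\Big).$$

*On $\mathcal M_d$, with $\sigma\le1$, $\eta=1/4$ and $N\ge d$, this is $\tilde O(d\sqrt N)$.*

*(b) On $\mathcal M_d$, with $\sigma\le1$ and $N\ge d$, a different learner has regret $\tilde O(\sqrt{dN})$ with probability at least $1-\delta$, for every reward table.*

**Theorem 4 (Optimistic transitions).** *Let $1\le\gamma\le d^{1/3}$. Suppose the planner also maximizes over compact convex sets of transition laws, determined by the past. Suppose the set for $p$ contains $P(\cdot\mid p)$ and lies within $\ell^1$-distance $\gamma/\sqrt{1+N_p}$ of it. Under the doubling schedule, Theorem 1 remains true when $n\ge d^6$. Theorem 2(a) remains true when $\beta\ge1$ and $N\ge d^9$.*

The proof is pathwise. It therefore covers UCRL2's confidence sets up to time $N$, on the event that they are valid, provided $\log(N/\delta)\le\sqrt d$.

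*Proofs.* See Appendix A. □

## 6 Discussion

Diagonal dominance controls the variance that least squares would have under a fixed design. It does not prevent many small selection biases from collecting in one coordinate. In our example, the entry $z_2$ has order $dn$ observations under doubling, yet its error has order $\sigma/\sqrt n$. For $T=1$, the matrix $V$ is diagonal, and the proof of Theorem 3(a) works with $\beta=\tilde O(1+\sigma)$. Summing just two rewards therefore creates the whole factor $\sqrt d$.

The results have limits. They concern unit regularization and bonuses $\beta/\sqrt{1+N_p}$ with $\beta$ constant during the run. They do not cover other bonus shapes, coefficients that grow over time, or GMB's surrogate mixture and bootstrap terms. We have no matching upper bound for the per-block schedule. The constants, including the threshold on $d$, are very large, so the theorems describe rates and make no prediction for small problems.

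## 7 Conclusion

With doubling epochs and a fixed bonus coefficient, ridge reward recovery needs the dimension factor in its confidence radius, even for diagonally dominant designs. On $\mathcal M_d$, with known transitions and noise level at most one, its best tuning has regret $\tilde\Theta(SA\sqrt N)$ at long horizons, while $\tilde O(\sqrt{SAN})$ is achievable. The exact exponent for per-block refitting remains open.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

Y. Du, A. Winnicki, G. Dalal, S. Mannor, and R. Srikant. Reinforcement learning with segment feedback. *ICML*, 2025.

Y. Efroni, N. Merlis, and S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

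H. Gao, J. Meng, and J. Blanchet. Seeking disagreement: Online credit assignment with delayed and pseudo-aggregated rewards. Manuscript, 2026.

N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

T. Lancewicki and Y. Mansour. Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004, 2025.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.

L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.

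X. Nie, X. Tian, J. Taylor, and J. Zou. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*, 2018.

## A Theoretical Appendix

### A.1 Definitions

**Constants.** We fix a large constant $M$ and set $\psi=\Pr(\mathcal N(0,1)\ge M)$ and $c_0=\sqrt{\psi/800}$. In Appendix A.2, the constants in $C$, $c$, $O(\cdot)$ and $\asymp$ do not depend on $M$. The notation $o(\cdot)$ refers to $d\to\infty$ with $M$ fixed, uniformly under (3).

**Scales.** Let $q=\varphi n$. Let $n^-=n/2$ under doubling and $n^-=n-1$ under per-block updates. Define

$$B=\frac\beta\sigma,\quad L=\sqrt{\log d},\quad u=b(n),\quad \mu=b(n^-)-u,\quad \omega=\frac{\sigma\sqrt n}{1+n},\quad R=\frac n{\varphi^2},\quad K=\frac{\psi dq}2.$$

Condition (3) gives $B^2n\le c_0^2dq$ and $\varphi^3\ge(\log d)^2/d$. Consequently,

$$u\asymp B\omega,\qquad \mu\asymp u-b(n+q)\asymp\varphi u\ge c\,\omega\log d,\qquad \mu\le0.42u,$$

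$$n\le R\asymp\frac{\beta^2}{\mu^2},\qquad R\le\frac{dq}{\log^2d},\qquad Bn\le\frac{dq}{\log d},\qquad b(K/100)\le\omega.\tag{4}$$

**Rewards.** For Theorem 1, all rewards are zero except

$$\theta_{f_2}=\rho:=u+\frac\mu2,\qquad \theta_\star=u+(0.99M+1)\omega,\qquad \theta_o=\frac{u+\rho+0.99M\omega}{2\Lambda}.$$

Each is at most $2u\le1$.

**Decisions.** Counts and estimates refer to the start of an epoch. An action is *selected* if that epoch's policy prescribes it. Let $U^*$ be the largest hub index, and put

$$G_i=\frac{U^*+\ell U_{z_0}+U_{f_i}+\ell_iU_{z_i}}{i\Lambda},\qquad i=1,2.$$

The selected hub action attains $U^*$. If $g$ is the optimal gain for $U$, the optimality equations give advantages $U_o-g$ and $i\Lambda(G_i-g)$ at the fork. So the selected fork action attains $\max\{U_o,G_1,G_2\}$.

**Errors.** Write $\xi=\sum_i x_i\epsilon_i$ and $e=\hat\theta-\theta$. The normal equations are

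$$Ve=\xi-\theta.\tag{5}$$

### A.2 Proof of Theorem 1

Steps 1–3 control the design and the noise. Step 4 follows the learner until the candidates reach count $n$. Steps 5–7 show that it then underestimates $z_2$ and stops making laps.

**Step 1: The design.** Let $\mathcal E_0$ be the event that, in each sticky state and for every $i$, the first $i$ sojourns last at least $3i$ steps in total. A violation requires $i$ exits in $3i$ trials. Hence $\Pr(\mathcal E_0^c)\le3\sum_{i\ge1}(8/\ell)^i<10^{-4}$.

Every block repeats a sticky pair, repeats $o$, or is *mixed*, with one sticky and one nonsticky pair. Suppose the sticky pair $z$ has appeared in $X$ mixed blocks. Then $V_{zz}=1+2N_z-X$. With $i$ completed sojourns and $j\in\{0,1\}$ in progress, we have $X\le2i+j$, and $N_z\ge3i+j$ on $\mathcal E_0$. Thus $3X\le1+2N_z$, and

$$\sum_{p\ne z}V_{zp}\le\tfrac12V_{zz}\quad(z\text{ sticky}),\qquad \sum_{z\text{ sticky}}V_{pz}\le V_{pp}\quad(p\text{ nonsticky}).\tag{6}$$

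Apply $2|v_pv_z|\le v_p^2/\sqrt2+\sqrt2\,v_z^2$ to each mixed block. This gives $V\succeq(1-1/\sqrt2)\,\mathrm{diag}(V)$, which proves (2) with $\eta=1/4$.

For every vector $v$ we also have

$$\|V^{-1}v\|_\infty\le4\max_p\frac{|v_p|}{V_{pp}},\qquad |(V^{-1}v)_p|\le\frac4{\sqrt{V_{pp}}}\Big(\sum_{p'}\frac{v_{p'}^2}{V_{p'p'}}\Big)^{1/2}.\tag{7}$$

The second inequality follows from (2). For the first, let $a$ and $a'$ be the largest absolute sticky and nonsticky entries of $V^{-1}v$, and let $m=\max_p|v_p|/V_{pp}$. By (6), $a\le m+a'/2$ and $a'\le m+a$, so both are at most $4m$. The first inequality and symmetry also give $|(V^{-1})_{pp'}|\le4/V_{pp}$.

**Step 2: A good event, and irregular candidates.** A block contains at most one candidate. We may therefore draw in advance an independent noise sequence for the blocks of each candidate $k$. Let $\chi_k$ and $\tilde\chi_k$ be the standardized sums of its first $n$ and first $n+q$ terms. We call $\chi_k$ the *luck* of $k$.

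The following hold together with probability $1-o(1)$.

- **(E1)** For every $i\ge\sqrt d$ and every $j$, the first $i$ sojourns in $Z_j$ have total length within one percent of $i\ell_j$. At least $0.49i$ of the first $i$ sojourns in $Z_2$ have their last step in the same block as the next hub action.
- **(E2)** At all epochs and for all $p$, $|\xi_p|\le\sigma\sqrt{8V_{pp}\log(d+V_{pp})}$.
- **(E3)** We have $\sum_k(\chi_k^2+\tilde\chi_k^2)\le3d$ and $\sum_k(\chi_k-M)^+\le\psi d/2$. At least $0.9\psi d$ candidates have $\chi_k\ge M$, and at most $0.1\psi d$ have $\chi_k\ge M+1$.

For (E1), use Chernoff and Azuma bounds. Each parity of a sojourn length has conditional probability at least $0.499$. For (E2), use the Gaussian martingale maximal inequality and a union bound over $p$ and the integer values of $V_{pp}$. For (E3), use the law of large numbers with $\Pr(\chi_k\ge M+1)\le e^{-M}\psi$ and $\mathbb E(\chi_k-M)^+\le\psi/M$.

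We work on these events and $\mathcal E_0$. We consider only epochs that begin after at most $6dn$ hub visits; Step 7 shows that there are no others. In these epochs, every pair except $o$ has count $O(dn)$.

Call a candidate *irregular* once either of the following has happened, and *regular* until then.

1. It appeared in one of the first $\lceil B\rceil$ blocks containing some sticky pair.
2. Under doubling, it ended an epoch with a count outside $\{0,1,2,4,\dots\}$.

There are $O(B)$ irregular candidates. This is clear for the first condition. For the second, only $O(\log d)$ epochs are ended by one of $z_0,z_1,z_2,f_1,f_2$. Any epoch that begins in $Z_1$, $Z_2$ or $H$ follows such an epoch. An epoch ended by $o$ can visit the hub only if it begins in one of those three states. In all remaining epochs, a visited candidate's count exactly doubles, or goes from $0$ to $1$.

The same argument shows that, under doubling, only $O(\log d)$ laps have their fork action and hub action in different epochs.

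**Step 3: Coarse accuracy.** Let $\nu$ be the smaller of $n$ and the least candidate count. Put $E=L\sigma/\sqrt{1+\nu}$.

Split $\xi$ into the coordinates with $N_p\ge\nu$ and the at most seven others. Apply the first inequality of (7) to the former and the second to the latter. Also recall that $\theta$ has three nonzero entries, each at most $2u$. With (E2), we get

$$|(V^{-1}\xi)_p|\le CE+\frac{CL\sigma}{\sqrt{1+N_p}},\qquad |(V^{-1}\theta)_p|\le\frac{Cu}{V_{pp}}.\tag{8}$$

A regular candidate $k$ has shared blocks only with sticky pairs satisfying $V_{zz}\ge B$. Since $\theta_k=0$,

$$(V^{-1}\theta)_k=-\sum_z\frac{V_{kz}}{V_{kk}}(V^{-1}\theta)_z=O(u/B)=O(\omega).$$

As $L/B\to0$ and $n\to\infty$, we conclude that

$$U_p=\theta_p+(1+o(1))b(N_p)+O(E)\ \text{ for all }p,\qquad U_k=b(N_k)+O(E)\ \text{ for regular }k.\tag{9}$$

We always have $E=o(b(\nu))$. If $\nu<n/4$, then $b(\nu)\ge(2-o(1))u$. If $\nu\ge n/4$, then $E=O(L\omega)=o(\mu)$.

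**Step 4: The first phase.** Let $\tau$ be the first epoch at whose start no regular candidate has count below $n$. We allow $\tau=\infty$.

If $\nu<n/4$, then by (9) the least-visited candidate beats every candidate of count at least $n/2$.

If $\nu\ge n/4$, then $U_\star\ge u-o(\mu)$. This beats every candidate of count at least $2n$ and every regular candidate of count at least $n+q$. Before $\tau$, some regular candidate also has count at most $n^-$, and hence index at least $u+\mu-o(\mu)$. It beats every regular candidate of count at least $n$.

These comparisons have three consequences.

- Every candidate's count stays below $4n$.
- Every regular candidate has count $n$ at $\tau$, and count $n$ or $n+q$ afterwards.
- From $\tau$ on, $\nu\ge n/4$, because some candidate has been selected at count $n^-\ge n/2$.

Before $\tau$, both cases give $U^*-\rho-CE\ge\mu/3$ for any fixed $C$. If $\star$ is selected, then (9) and $\theta_\star<\rho$ force $b(N_\star)\ge c\mu$. If $f_2$ is selected, then $G_2\ge G_1$, so

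$$U_{f_2}+\ell_2U_{z_2}\ge U^*+\ell U_{z_0}+2U_{f_1}+2\ell U_{z_1}\ge U^*-CE.$$

Since $N_{z_2}\ge N_{f_2}-1$, the left side is at most $\rho+Cb(N_{f_2})+CE$. Hence $b(N_{f_2})\ge c\mu$. An epoch at most doubles these counts, up to an additive one. Therefore

$$N_\star+N_{f_2}=O(R)\quad\text{up to the start of }\tau.\tag{10}$$

From $\tau$ on, call a candidate *clean* if it is regular and had $V_{kz_2}\le n/\log d$ at $\tau$. A clean candidate is *waiting* if its count is $n$, and *promoted* if its count is $n+q$.

By (10), only $O(R\log d/n)$ regular candidates are unclean, and each gets at most $q$ further visits. With (4), this shows:

$$\text{there are }O(d/\log d)\text{ unclean candidates, with }O(dq/\log d)\text{ visits since }\tau.\tag{11}$$

**Step 5: Fine accuracy from $\tau$ on.** By (10), each of $z_0,z_1,f_1$ now has count at least $dn/2$.

If $N_o>dn$, remove the coordinate $o$ from $\xi$. By (7) and (E2), this changes $V^{-1}\xi$ by $o(\omega)$. For the remaining coordinates, (E2) and (E3) give

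$$\sum_p\xi_p^2/V_{pp}\le\sigma^2\big(3d+O(BL^2)\big)=O(\sigma^2d).$$

The second inequality of (7), together with (8), shows that $e_{z_0},e_{z_1},e_{f_1}$ are $O(\omega)$. Their bonuses are $O(u/\sqrt d)=O(\omega)$ too.

Next, (E2) gives $|\xi_o-\theta_o|/V_{oo}\le b(N_o)+o(\omega)$, as one sees by treating $N_o\le dn$ and $N_o>dn$ separately. The pair $o$ shares blocks only with $z_0$. Its row of (5) therefore gives the last bound in

$$U_{z_0},U_{z_1},U_{f_1}=O(\omega),\qquad U_o\ge\theta_o-C\omega.\tag{12}$$

For $p$ a hub action or $f_2$, define

$$\zeta_p=\frac{\xi_p-\theta_p}{V_{pp}},\qquad J_p=\theta_p+\zeta_p+b(N_p).$$

These change only when $p$ is visited. Row $p$ of (5) gives

$$e_p=\zeta_p-\frac{V_{pz_2}}{V_{pp}}e_{z_2}+O(\omega),\qquad U_p=J_p-\frac{V_{pz_2}}{V_{pp}}e_{z_2}+O(\omega).\tag{13}$$

Suppose $k$ is waiting and $V_{kz_2}>0$. Regularity and (8) give $|e_{z_2}|\le CL\omega+CL\sigma/\sqrt{V_{kz_2}}$. Since $V_{kz_2}\le n/L^2$, the middle term of (13) is $O(\omega)$. Hence

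$$U_k=u+\omega\chi_k+O(\omega)\quad\text{for every waiting }k.\tag{14}$$

Comparing $G_1$ with $U_o$ by means of (12) gives

$$f_1\text{ selected}\ \Longrightarrow\ U^*\ge\Lambda\theta_o-C\omega\ge u+\mu/5.\tag{15}$$

We claim that

$$\text{only }o(K)\text{ hub visits since }\tau\text{ are reached through }Z_1.\tag{16}$$

Consider a lap whose fork action $f_1$ is played at or after $\tau$. Under doubling, all but $O(\log d)$ such laps reach the hub in the same epoch, so (15) applies to their hub action.

Under per-block updates, the rows of (5) for the hub actions, $f_2$ and $z_2$ do not change between the fork epoch and the hub epoch. Subtract the two versions of these rows and use (6). The largest change in a hub index is at most the larger of the changes in $e_{z_0}$ and $e_{z_1}$, which is $O(\omega)$.

In both cases the hub action played has index at least $u+\mu/6$. By (9), it is either an irregular candidate or $\star$ at a count $O(R)$. There are $O(Bn+R)=o(K)$ such visits, which proves (16).

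**Step 6: The error charged to $z_2$.** Let $t$ be the number of hub visits since $\tau$, and consider epochs that start with $t\le K$.

At most $K/q=\psi d/2$ candidates are promoted. By (E3) and (11), some waiting candidate has luck at least $M$. By (14),

$$U^*\ge u+(M-C)\omega,\qquad \chi_k\ge M-C\ \text{ for every promoted }k.\tag{17}$$

Write $z=z_2$. Substituting (13) into row $z$ of (5) gives

$$We_z=\xi_z-\sum_pV_{pz}\zeta_p+O(K\omega),\qquad W=V_{zz}-\sum_p\frac{V_{pz}^2}{V_{pp}}.\tag{18}$$

The sums run over the hub actions and $f_2$, and we used $\sum_pV_{pz}\le2N_{f_2}\le3K$. By (6), $V_{zz}/2\le W\le V_{zz}$. We split the right side of (18) into three parts.

*The terms of $z$, $f_2$ and $\star$.* These pairs have counts $O(K)$. They contribute $O(L\sigma\sqrt K+u)=o(K\omega)$.

*Blocks shared by $z$ and a candidate, either before $\tau$ or with an unclean candidate.* By (10) and (11), there are $O(dq/\log d)$ of them. Each contributes $|\zeta_k|=O(L\omega)$, so the total is $o(K\omega)$.

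*The remaining blocks.* Let $m_k\le q$ be the number of blocks that a promoted candidate $k$ has shared with $z$ since $\tau$. Let $\xi_k'$ be the total noise in its $q$ new blocks. Then

$$\zeta_k=\alpha\omega\chi_k+\frac{\xi_k'}{1+n+q},\qquad \alpha=\frac{1+n}{1+n+q}\in[\tfrac12,1].$$

A promotion takes place within one epoch. Whether it occurs, and the value of $m_k$, are determined by the past and that epoch's trajectory. That trajectory does not depend on the epoch's noise. So $\sum m_k\xi_k'$ is a martingale with at most $d$ nonzero increments, each of conditional variance at most $q^3\sigma^2$.

By the $L^2$ maximal inequality, this martingale stays within $d^{3/4}q^{3/2}\sigma$ of zero with probability at least $1-d^{-1/2}$. We add this to the good event. Its contribution to (18) is then $O(d^{3/4}q\omega)=o(K\omega)$.

Combining the three parts,

$$-We_z=\alpha\omega\sum_{k\text{ promoted}}m_k\chi_k+O(K\omega).\tag{19}$$

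*An upper bound when $t\ge K/100$.* By (16) and (E1), $N_z\ge\ell_2K/200$, so $W\ge\ell_2K/400$. By (17) and (E3),

$$0\le\sum m_k\chi_k\le MK+q\sum_k(\chi_k-M)^+\le(M+1)K.$$

For large $M$, it follows that $|e_z|\le800M\omega/\ell_2$. Then (13) gives

$$|U_p-J_p|\le M\omega/1000\quad\text{for all hub actions and }f_2.\tag{20}$$

If $N_\star\ge K/50$, then $t\ge K/100$ by (10). Moreover, $J_\star\le\theta_\star+2b(N_\star)\le u+(0.99M+3)\omega$. By (17) and (20), $\star$ is not selected. Thus, through the end of every epoch under consideration,

$$N_\star\le K/25.\tag{21}$$

*A lower bound when $t\ge K/2$.* By (E1), (10) and (16), at least $0.49t-o(K)$ hub visits since $\tau$ share a block with $z$. Removing those counted in (11) and (21) leaves $\sum m_k\ge0.4t$. For large $M$, (17) and (19) now give $-We_z\ge0.19\,tM\omega$. By (E1), $W\le1+2N_z\le2.1\,\ell_2t$. Therefore

$$\ell_2e_{z_2}\le-0.09M\omega.\tag{22}$$

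**Step 7: The learner stops making laps.** Suppose $K/2\le t\le K$. The bonuses of $f_2$ and $z_2$ are at most $\omega$, and so is $|\zeta_{f_2}|$. For large $M$, (12), (20) and (22) give

$$2\Lambda G_2\le U^*+\rho-0.08M\omega,\qquad 2\Lambda U_o\ge u+\rho+0.98M\omega.$$

Together with (15), this shows that

$$f_1\text{ or }f_2\text{ selected}\ \Longrightarrow\ U^*\ge u+1.06M\omega.\tag{23}$$

By (11) and (21), at least $0.4K/q=0.2\psi d$ candidates have been promoted. By (E3), one of them has luck below $M+1$. It was preferred to every candidate that is still waiting. By (14), every waiting candidate therefore has index at most $u+(M+C)\omega$.

It follows that no promotion occurs in an epoch with $K/2\le t\le K$.

- Under doubling, a promotion needs $n\ge2$ hub visits in one epoch. That epoch must select $f_1$ or $f_2$. By (23), it then selects no waiting candidate.
- Under per-block updates, (23) holds at the fork epoch of the current lap. Neither $t$ nor any hub value $J_p$ changes before the hub epoch. By (20), $U^*\ge u+1.05M\omega$ there, so again no waiting candidate is selected.

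Clean candidates thus receive at most $K/2+q$ visits since $\tau$. By (11) and (21), any epoch that starts with $t\le K$ ends with

$$t\le K/2+q+K/25+o(K)<K.$$

By induction, $t<K$ throughout. Whether or not $\tau$ is finite, $N_\star\le dn$, and the hub is visited at most $5dn$ times. This also justifies the restriction on epochs made in Step 2.

By (E1), the learner plays $o$ at all but $O(dn)$ steps. The policy that uses $f_2$ and $\star$ has gain $\theta_o+\omega/(2\Lambda)$, and every reward is at most $2u$. Hence

$$\mathrm{Reg}(N)\ge(N-Cdn)\frac{\omega}{2\Lambda}-Cdnu\ge\frac{c\,\sigma N}{\sqrt n}$$

once $N$ exceeds a large constant multiple of $dnB$. The good event has probability at least $1-10^{-4}-o(1)\ge0.99$. □

### A.3 Proof of Theorem 2

Step 1 above holds for every reward table and noise level, so (2) holds on $\mathcal E_0$. We distinguish three ranges of $\beta$.

**Step 1: Small coefficients.** Let $\beta\le1/6$ and $\sigma=0$. Give one candidate $k_0$ reward $1$, every other hub action reward $1/2$, and all other pairs reward $0$. The law of the first hub action played, say $p$, does not depend on $k_0$. Choose $k_0$ so that $\Pr(p=k_0)\le1/d$.

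While $p$ is the only hub action that has been visited, the others have index $\beta$. We have $V\succeq I+xx^\top$ for a mixed block $x$ containing $p$, so $(V^{-1})_{pp}\le2/3$. Thus

$$\hat\theta_p=\theta_p\big(1-(V^{-1})_{pp}\big)\ge1/6,$$

and $U_p>\beta$. No other hub action is ever tried.

By (E1), there are at most $1.02N/\Lambda+O(\sqrt d)$ hub visits by time $N$, whereas $g^*\ge1/\Lambda$. If $p\ne k_0$, the regret is at least $cN$.

**Step 2: Large coefficients.** Let $\sigma=0$. Set $\theta_o=\Delta:=\min\{1,b(N/d)/(2\Lambda)\}$, and let all other rewards be zero. By (7), $\|e\|_\infty\le4\Delta/V_{oo}$.

Up to time $N$, some candidate has count at most $N/d$. At any such epoch with $N_o\ge N/4$,

$$G_1\ge(1-o(1))\frac{b(N/d)}\Lambda,\qquad U_o\le\Delta+\frac{16\Delta}N+b(N/4)\le\Big(\frac12+o(1)\Big)\frac{b(N/d)}\Lambda.\tag{24}$$

So $o$ is not selected at such an epoch. It is therefore played at most $N/2+2$ times, and

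$$\mathrm{Reg}(N)\ge\Delta(N/2-2)\ge c\min\{N,\beta\sqrt{dN}\}.$$

This proves (a) for $\beta\ge c_0\sqrt d$. It proves (b) for $\beta\ge c_1d^{1/6}(\log d)^{-1/3}$, where $c_1$ is a small constant fixed below.

**Step 3: Intermediate coefficients.** Let $n$ be the least power of two that is at least $\max\{4\beta^2,\log d\}$.

Under doubling, take $\sigma=\beta/(c_0\sqrt d)$. Under per-block updates, take $\sigma=\beta/(n\log d)$. In the latter case, (3) reduces to $n^3\log^2d\le c_0^2d$, which holds if $c_1$ is small enough.

In both cases (3) holds, $\sigma\le1$, and $Cdn\beta/\sigma\le d^4$. Since $\beta>1/6$, we also have $\sigma/\sqrt n\ge c/\sqrt{d\log d}$. Theorem 1 gives

$$\mathrm{Reg}(N)\ge\frac{cN}{\sqrt{d\log d}}\ge c\,d\sqrt N.\qquad\square$$

### A.4 Proof of Theorem 3

**Part (a).** We use the self-normalized bound of Abbasi-Yadkori et al. (2011, Theorem 2). With probability at least $1-\delta/2$, at all epochs,

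$$\|e\|_V\le\sigma\sqrt{\log\det V+2\log(2/\delta)}+\|\theta\|_2.$$

Since $\det V\le(1+NT)^{\bar d}$, condition (2) gives $|e_p|\le b(N_p)$. Thus $\theta_p\le U_p\le\theta_p+2b(N_p)$.

Let $(g,h)$ solve an epoch's optimality equations. Then $g\ge g^*$. Summing the optimality inequalities along a fastest route between two states gives

$$\mathrm{span}(h)\le D\big(g-\min_pU_p\big),\tag{25}$$

which is at most $D(1+2\beta)$ here. At each step,

$$g^*-\theta_{p_j}\le P(\cdot\mid p_j)^\top h-h(s_j)+2b(N_{p_j}).$$

There are $O(\bar d\log N)$ epochs. Telescoping and Azuma's inequality bound the sum of the $h$-terms by $\tilde O(D\beta(\sqrt N+\bar d))$, with probability at least $1-\delta/2$.

An epoch adds at most $1+N_p+T$ visits to $p$, and it adds more than $1+N_p$ only $O(\log N)$ times. The bonuses of $p$ therefore sum to $O\big(\beta\sqrt{1+N_p^{\rm final}}+\beta T\log N\big)$. Summing over $p$ with Cauchy–Schwarz gives the claim.

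**Part (b).** The MDP $\mathcal M_d$ has $3(d+1)$ deterministic stationary policies. Each reaches $F$ from any state in $O(1)$ expected steps, so each has a constant gain and a bias of span $O(1)$.

Run one policy for $2^j$ consecutive blocks. By martingale concentration, both its total reward and its total label are within $\tilde O(2^{j/2})$ of $2^{j+1}$ times its gain. With probability at least $1-\delta$, this holds for all policies and all $j\le\log_2N$.

Now use successive elimination (Even-Dar et al., 2006). In stage $j$, run each surviving policy for $2^j$ blocks. Discard those whose confidence interval lies below another's. An optimal policy always survives, and each policy run in stage $j$ has gap $\tilde O(2^{-j/2})$. A policy used for $N_\pi$ steps thus costs $\tilde O(\sqrt{N_\pi})$. Cauchy–Schwarz gives $\tilde O(\sqrt{dN})$. □

### A.5 Proof of Theorem 4

**Step 1: Transition optimism as an extra bonus.** Let $(g,h)$ solve the extended optimality equations. Put $v_p=\max_{P'}(P'-P(\cdot\mid p))^\top h$, where $P'$ ranges over the set for $p$. The planner is then exact for the true kernel and the indices $U_p+v_p$, and

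$$0\le v_p\le\gamma\,\mathrm{span}(h)/\sqrt{1+N_p}.$$

Inequality (25) still holds, and $g\le\max_pU_p$.

Take the instance of Theorem 1. Let $m$ be the smaller of $n$ and the least count of any pair. Estimate (9) does not depend on the decision rule, and it gives $\|U\|_\infty\le Cb(m)$. Hence

$$v_p\le\frac{C\gamma\,b(m)}{\sqrt{1+N_p}}.\tag{26}$$

**Step 2: A short initial period.** Let $m_0=n/d^2$, and consider the epochs that start before time $n/4$ with $m<m_0$.

By (9), the least-visited pair has index at least $(1-o(1))b(m)$, and all indices are at least $-o(b(m))$. Every pair has stationary weight at least $1/(2\Lambda)$ under some policy. So $g\ge c\,b(m)$.

On the other hand, $g$ is an average of $U_p+v_p$ over the recurrent pairs of the selected policy. By (9) and (26), each of these values is at most $o(b(m))+C\gamma b(N_p)$. So some recurrent pair has $N_p\le C\gamma^2m_0$. Charge the epoch to that pair.

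Each pair receives $O(\gamma^2m_0)$ visits in the epochs charged to it. Each play of $o$, and each lap contained in one epoch, includes a visit to the charged pair. There are only $O(d\log d)$ epochs under consideration, and hence at most that many other laps. By (E1), these epochs last

$$O(d\gamma^2m_0+d\log d)=o(n)$$

steps in total. The next epoch therefore starts before time $n/4$, so it has $m\ge m_0$, as do all later epochs.

**Step 3: Conclusion.** During the initial period all counts are $o(n)$, so the count bounds in Step 4 of Appendix A.2 hold trivially. Afterwards, (26), $B\le\sqrt d$ and $n\ge d^6$ give

$$v_p\le C\gamma\beta/m_0=o(\omega).$$

This is absorbed by the error terms of Appendix A.2. Theorem 1 follows.

For Theorem 2(a) with $1\le\beta<c_0\sqrt d$, take $n\asymp d^6$ and $\sigma=\beta/(c_0\sqrt d)$. The regret is at least $cNd^{-7/2}$, which is at least $c\,d\sqrt N$ for $N\ge d^9$.

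For larger $\beta$, use the instance in Step 2 of Appendix A.3. Suppose $o$ were selected with $N_o\ge N/4$. Then $g=U_o+v_o$, and (25) gives $v_o=o(g+\Delta)$. Since $g\ge G_1$, this contradicts (24). The regret bound of that step therefore holds unchanged. □
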